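# Approximating a Circle with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear inequalities are needed to describe a convex set in the plane to within $\varepsilon$, when auxiliary variables are allowed but no inequality may contain more than two variables. For the disk the answer is $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$. The same holds for every fixed convex body with piecewise analytic boundary, other than a polygon. Exact descriptions are far more costly: if $N\ge 8$ is a power of two, the regular $N$-gon in standard position requires at least $N/8$ inequalities. For bodies near the disk whose support functions have $q\ge2$ bounded derivatives, the worst case is $\varepsilon^{-1/q+o(1)}$. The construction also yields parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints whose weights have $O(\log^2 n)$ bits, which is the least possible order.

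## 1. Introduction

Ben-Tal and Nemirovski [2] discovered that auxiliary variables make a disk cheap to describe. Accuracy $\varepsilon$ takes only $O(\log(1/\varepsilon))$ linear inequalities, against order $\varepsilon^{-1/2}$ without auxiliary variables. None of their inequalities contains more than three variables. With one variable per inequality, only rectangles can be described. We have not found the remaining case considered, although it has a well-developed algorithmic theory. Nelson [11] and Lueker, Megiddo and Ramachandran [9] solve systems with two variables per inequality by composing and intersecting polygons, and they bound the number of edges of these polygons. Our question is what *shapes* the polygons can take.

Throughout, a *system* is a finite set of weak linear inequalities with real coefficients and at most two variables in each. Its *size* is the number of inequalities. For a compact convex set $K\subset R^d$, let $m(K,\varepsilon)$ be the least size of a system whose feasible set, projected onto $d$ of the variables, is within Hausdorff distance $\varepsilon$ of $K$. It matters that the projection is onto variables. A general linear image amounts to extra equations with many variables, and can have exponentially many edges [7].

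We consider three kinds of sets in the plane. Call a convex body *piecewise analytic* if its boundary is a finite union of arcs $\gamma([0,1])$, with each $\gamma$ real analytic on a neighborhood of $[0,1]$. The derivative of $\gamma$ may vanish, so by Puiseux's theorem all semialgebraic convex bodies are included.

**Theorem 1.1.** *If $K\subset R^2$ is a piecewise analytic convex body and is not a polygon, then*
$$m(K,\varepsilon)=2^{\Theta(\sqrt{\log(1/\varepsilon)})}\qquad(\varepsilon\to0),$$
*with constants depending on $K$.*

Thus the disk costs less than any power of $1/\varepsilon$ and more than any power of $\log(1/\varepsilon)$. The construction of [2] works by describing a regular polygon exactly. That route is closed here.

**Theorem 1.2.** *Let $N\ge8$ be a power of two, and let $K$ be the convex hull of the $N$th roots of unity. Then $m(K,0)\ge N/8$.*

The saving also depends on smoothness. For an integer $q\ge2$, let $\mathcal K_q$ consist of the planar bodies whose support function $f(\varphi)$ is of class $C^q$ and satisfies $|(f-1)^{(i)}|\le 1/4$ for $0\le i\le q$.

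**Theorem 1.3.** *For fixed $q\ge 2$ and $\varepsilon\to0$,*
$$\Omega\!\left(\frac{\varepsilon^{-1/q}}{\log^3(1/\varepsilon)}\right)\le\sup_{K\in\mathcal K_q}m(K,\varepsilon)\le\varepsilon^{-1/q}\,2^{O(\sqrt{\log(1/\varepsilon)})}.$$

The main work is the upper bound in Theorem 1.1, which occupies Sections 3–5. The matching lower bound follows from the edge count of [9, 11]. Section 6 proves the other two theorems, and Section 7 treats higher dimensions and parametric shortest paths.

The closest earlier work concerns the number of edges. Carstensen [3] constructed parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints. Mulmuley and Shah [10] did so with weights of $O(\log^3 n)$ bits, and Gajjar and Radhakrishnan [6] made the graphs planar. Foschini, Hershberger and Suri [5] carried the bound over to time-dependent shortest paths. Their result already shows, in effect, that the polygons of [9] can have superpolynomially many edges. These constructions produce particular polygons and do not allow the shape to be prescribed.

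From [3, 10] we take the idea of a recursion in which the cost of a path depends on its entry vertex. Penalizing inconsistent paths by a variance appears in [6]. To control the shape we interpolate along an arithmetic progression of entry vertices, a device reminiscent of the reuse of registers by Cook and Mertz [4].

## 2. Preliminaries

Consider a system with $m$ inequalities and $n\le 2m+2$ variables, and let $P_{xy}$ be the projection of its feasible set onto $x$ and $y$. Following Shostak [12], regard the variables as vertices and the inequalities as edges. A path is *admissible* if each inner variable has opposite signs in its two inequalities. Eliminating the inner variables then gives an inequality between the endpoints, the *resultant*. We include proofs of two essentially known facts, because Section 6 uses the details.

**Proposition 2.1.** *Suppose $P_{xy}$ has nonempty interior. Every edge of $P_{xy}$ that is not parallel to an axis is defined by the resultant of a simple admissible path from $x$ to $y$.*

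**Proof:** The edge is defined by an extreme ray of the cone of nonnegative multipliers that eliminate the auxiliary variables. Suppose this ray uses $q$ inequalities, in which $q'$ auxiliary variables occur. Extremality gives $q'\ge q-1$. Each of these variables occurs at least twice, and $x$ and $y$ at least once, so $2q'+2\le2q$. Equality therefore holds throughout. The inequalities form a simple path from $x$ to $y$, possibly together with disjoint cycles, and extremality excludes the cycles. ∎

**Proposition 2.2** ([9, 11]). *If $P_{xy}$ has nonempty interior, it has $m^{O(\log m)}$ edges.*

**Proof:** Form a digraph on the $2n$ signed variables $\pm z$. An inequality with two variables bounds one signed variable above by an increasing affine function of another, in two ways. These give two arcs, labelled by the functions.

Let $E^i_{zz'}$ be the minimum of the composite functions over all walks from $z$ to $z'$ with at most $2^i$ arcs. When finite, it is increasing, concave and piecewise linear, and
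$$E^{i+1}_{zz'}=\min_{z''}E^i_{z''z'}\circ E^i_{zz''}.\tag{1}$$
For such functions the number of pieces is subadditive under both composition and minimum. Hence $E^i_{zz'}$ has at most $(m+1)(4n)^i$ pieces. For $i=\lceil\log_2 n\rceil$ the four functions $E^i_{\pm x,\pm y}$ give valid inequalities, and by Proposition 2.1 their pieces include all but at most four edges of $P_{xy}$. ∎

The lower bound in Theorem 1.1 follows. On some interval of directions the support function $f$ of $K$ is smooth, with $f+f''$ bounded below by a positive constant. On that interval
$$f(\varphi-t)+f(\varphi+t)-2f(\varphi)\cos t=\Omega(t^2).$$
For a polygon the same expression is zero unless $(\varphi-t,\varphi+t)$ contains an edge normal. A polygon within $\varepsilon$ of $K$ therefore has $\Omega(\varepsilon^{-1/2})$ edges, and so $\log^2m=\Omega(\log(1/\varepsilon))$.

## 3. A family of networks

A *network* is an acyclic digraph in which every edge has a *slope label* $s$ and a *constant label* $B$. At *rate* $a\ge0$, an edge from $z$ to $z'$ stands for the inequality $z'\le e^{as}z+aB$. For a path $L$ with successive labels $(s_i,B_i)$, put
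$$s(L)=\sum_i s_i,\qquad B(L)=\sum_iB_i\exp\Big(a\sum_{i'>i}s_{i'}\Big).$$
Its resultant is $z'\le e^{as(L)}z+aB(L)$. Suppose that every vertex lies on a path from a source $x$ to a sink $y$. Then $P_{xy}$ is exactly the intersection of the resultants of these paths, as one sees by giving each inner vertex, in topological order, its largest permitted value.

We shall build a network with $2^{O(k)}$ edges in which $2^{\Theta(k^2)}$ resultants are almost tangent to a given curve. A path chooses its slope as a number with $k$ digits. There are too few vertices to remember the digits, so the path chooses each of them many times. The constant labels, assigned in Section 4, will make inconsistent choices yield weak inequalities.

Let $c$ be a large absolute integer constant, and let $k$ be sufficiently large in terms of $c$. For $0\le j\le k$ define
$$r_j=\Big\lceil\frac{4k}{j+1}\Big\rceil,\qquad M_j=2^{2k-j},\qquad \delta_j=\frac1{r_j^cM_j},\qquad\eta_j=3^j2^{-4k^2},$$
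and let $\rho_0=2^{-10k}$ and $\rho_j=\rho_{j-1}/(r_j^{3c}M_j)$. Then $4\le r_j\le r_{j-1}\le2r_j$, and
$$\prod_{j=1}^kr_j\le\frac{(5k)^k}{k!}=2^{O(k)}.\tag{2}$$
Consequently $\rho_k=2^{-3k^2/2-\Theta(k)}$. Also $\rho_{j-1}\le2^{-k(j+1)}$. For large $k$ we thus have
$$\rho_0\le\delta_j,\qquad\rho_{j-1}^{\,r_j}\le\eta_0,\qquad\eta_k\le\rho_j^2/r_j^6.\tag{3}$$

When working at level $j$ we write $r=r_j$ and $\nu=r+2$. For a vector $\mathbf u=(u_0,\dots,u_{r+1})$ define *steps* and *weights* by
$$v_t=u_t-u_{t-1},\quad\omega_t=\frac1{2r}\quad(1\le t\le r),\qquad v_{r+1}=\frac{u_r-u_{r+1}}r,\quad\omega_{r+1}=\frac12 .$$
The weights sum to 1, and the mean step is
$$\ell(\mathbf u)=\sum_t\omega_tv_t=\frac{2u_r-u_0-u_{r+1}}{2r}.$$
Let $w_t$ be the coefficient of $u_t$ in $\ell$. All steps equal $v$ exactly when $\mathbf u$ is a *progression*
$$\mathbf u(z,v)=(z,\ z+v,\ \dots,\ z+rv,\ z).$$

The network $G_j$ has entrances and exits numbered $0,\dots,M_j$. In $G_0$, entrance $b$ is joined to exit $b$ by an edge with slope label 0. For $j\ge1$, construct $G_j$ as follows.

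(i) Take $\nu$ copies $H_0,\dots,H_{r+1}$ of $G_{j-1}$, with their slope labels divided by $\nu$.

(ii) Join entrance $b$ of $G_j$ to entrance $b$ of $H_0$. For $t\ge1$, join every exit of $H_{t-1}$ to every entrance of $H_t$. An edge into entrance $b$ of $H_t$ has slope label $w_t\rho_jb$.

(iii) The exits of $G_j$ are the exits $0,\dots,M_j$ of $H_{r+1}$.

By a path in $G_j$ we mean one from an entrance to an exit. Such a path $L$ contains a path $L_t$ of each $H_t$, beginning at some entrance $b_t$. Put $u_t=\rho_jb_t$, let $h_t=s(L_t)$ as computed in $G_{j-1}$, and let $\bar h$ be the mean of the $h_t$. Then
$$s(L)=\bar h+\ell(\mathbf u),\qquad 0\le u_t\le U:=2\rho_jM_j=2\rho_{j-1}/r^{3c}.\tag{4}$$

All paths in $G_0$ are called *regular*. For $j\ge1$, the path $L$ is regular if all the $L_t$ are regular, all the $h_t$ are equal, and $\mathbf u$ is a progression.

**Proposition 3.1.**

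(i) *$G_k$ has $2^{O(k)}$ edges, and every path in $G_j$ has $|s(L)|\le\rho_0$.*

(ii) *A regular path in $G_j$ has equal entrance and exit numbers, and $s(L)$ is an integer multiple of $\rho_j$.*

(iii) *Let $\mathcal D$ be the set of sums $\sum_{j=1}^kl_j\rho_j$ with integers $0\le l_j\le M_j/r_j$. For every $s\in\mathcal D$ and every entrance of $G_k$, some regular path from that entrance has $s(L)=s$.*

(iv) *There is a set $\mathcal T\subset[0,1]$ of size $2^{O(k)}$ such that each $\xi\in[0,1]$ satisfies $0\le\xi-\tau-s<\rho_k$ for some $\tau\in\mathcal T$ and $s\in\mathcal D$.*

**Proof:** Part (i) follows from (2) and from summing the bounds (4) over the levels. Part (ii) is an immediate induction. For (iii), use at level $j$ the entrances $b,b+l_j,\dots,b+rl_j,b$, none of which exceeds $2M_j=M_{j-1}$.

For (iv), expand $\xi$ as $\sum_{j=0}^kd_j\rho_j$ plus a remainder in $[0,\rho_k)$, with integers $0\le d_0\le2^{10k}$ and $0\le d_j<r_j^{3c}M_j$ for $j\ge1$. Divide each $d_j$, $j\ge1$, by $\lfloor M_j/r_j\rfloor+1$. The remainders define an element of $\mathcal D$. The $j$th quotient has at most $r_j^{3c+1}$ possible values, so by (2) there are $2^{O(k)}$ choices for $d_0$ and the quotients. ∎

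## 4. Choosing the constant labels

We describe a curve by the constant term $g(s)$ of its tangent with slope label $s$. Given a rate $a$ and a function $p$, define $g=g_{a,p}$ by
$$g(0)=0,\qquad g'(s)=e^{as}\int_0^sp .$$
For example, $g_{0,2}(s)=s^2$. For the induction we also need a small term $F(u,s)$ that depends on the entrance.

For real power series, $A\ll A'$ means that each coefficient of $A$ is bounded in absolute value by the corresponding coefficient of $A'$. Let $0<\delta\le1$. Call $(a,p,F)$ a *$\delta$-target* if $0\le a\le1/4$ and, with $\lambda=2-4a$,
$$p(0)=2,\qquad p\ll2e^{\lambda s},\qquad F(0,s)=0,\qquad F\ll\delta e^{u+\lambda s}.$$

We first show how to divide a target among the $\nu$ copies. Put
$$a'=a/\nu,\qquad p_t(s)=e^{ta's}p(s),\qquad g_t=g_{a',p_t},\qquad\theta_t=\sum_{i>t}\Big(w_iu_i+\frac{h_i}\nu\Big).$$
Thus $\theta_t$ is the sum of the slope labels that a path meets after leaving $H_t$. Given functions $F_0,\dots,F_{r+1}$, and writing $s=\bar h+\ell(\mathbf u)$, let
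$$\Phi(\mathbf u,\mathbf h)=\frac1\nu\sum_{t=0}^{r+1}e^{a\theta_t}\big(g_t(h_t)+F_t(u_t,h_t)\big)+\sum_{t=1}^{r+1}e^{a(\theta_t+h_t/\nu)}\omega_tv_t^2-g(s)-F(u_0,s).$$
This is the amount by which a path would miss the target if each copy met its own target exactly and the $t$th connecting edge had constant label $\omega_tv_t^2$. We compare it with the quadratic form
$$Q(\mathbf u,\mathbf h)=\frac1\nu\sum_t(h_t-\bar h)^2+\sum_t\omega_t\big(v_t-\ell(\mathbf u)\big)^2+2\sum_tw_tu_t(h_t-\bar h).$$

In this section all exponents written $O(1)$ are absolute, and in particular independent of $c$. Since $r\ge4$, a factor $r^{O(1)}$ absorbs absolute constants. We write $\mathbf 1$ for the vector of ones.

**Proposition 4.1.** *For every $\delta$-target and every $r\ge4$, the $F_t$ can be chosen so that:*

(i) *$F_t(0,h)=0$ and $F_t\ll r^{O(1)}e^{8u+(\lambda+2a)h}$.*

(ii) *$\Phi$ and its gradient vanish at every point $(\mathbf 0,h\mathbf 1)$.*

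(iii) *$|\Phi(\mathbf u(z,v),h\mathbf 1)|\le r^{O(1)}\xi^r$ whenever $|z|,|v|\le\xi\le1$ and $|h|\le1$.*

(iv) *For $\xi\le1$, the second partial derivatives of $\Psi=\Phi-Q$ have absolute value at most $r^{O(1)}(\delta+\xi)$ on $[-\xi,\xi]^{2\nu}$.*

**Proof:** Let $\Phi_0$ denote $\Phi$ with all $F_t=0$. We treat its terms in order of their degree in $\mathbf u$.

*Degree zero.* Put $q_t(h)=\int_0^hp_t$. Differentiation shows that $a'g_t=e^{a'h}q_t-q_{t+1}$. Hence, at $(\mathbf 0,h\mathbf 1)$,
$$\nu\frac{\partial\Phi_0}{\partial h_t}=e^{(\nu-t)a'h}q_t+\sum_{i<t}e^{(\nu-1-i)a'h}a'g_i-g'(h)=e^{ah}q_0-g'(h)=0,$$
because the sum telescopes. Since $\Phi_0$ is zero at the origin, it is zero at all these points.

*Degree one.* Let $\mu=\lambda+a\le2$. As $\lambda\ge1$, we have $g\ll2e^{\mu s}$ and $g_t\ll2e^{(\lambda+(t+1)a')h}$. When $\mathbf h=h\mathbf 1$, the coefficient of $h$ in $a\theta_t$ is $(\nu-1-t)a'$. Therefore, term by term,
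$$\Phi_0(\mathbf u,h\mathbf 1)\ll\Big(5+\sum_{t\ge1}(u_{t-1}+u_t)^2\Big)\exp\Big(u_0+2\sum_i|w_i|u_i+\mu h\Big).\tag{5}$$
Let $\phi_t(h)=\partial\Phi_0/\partial u_t$ at $(\mathbf 0,h\mathbf 1)$. By (5), $\phi_t\ll O(1)e^{\mu h}$. We shall take
$$F_t(u,h)=-\nu e^{-(\nu-1-t)a'h}\big(u\phi_t(h)+R_t(u,h)\big),\tag{6}$$
where $R_t$ is divisible by $u^2$. Every choice of this form satisfies (ii).

*Higher degrees.* Let $\Phi_1$ denote $\Phi$ with the choice (6) and all $R_t=0$. On a progression, $\sum_{i>t}w_iu_i=v+z/(2r)$ for every $t<r$. Accordingly put
$$R(z,v,h)=e^{-a(v+z/(2r))}\,\Phi_1(\mathbf u(z,v),h\mathbf 1).$$
By (ii), $R$ has no terms of degree less than 2 in $(z,v)$. On a progression $\sum_i|w_i|u_i=v+2z/r$, so (5) and the bound on $\phi_t$ give $R\ll r^{O(1)}e^{4z+4v+\mu h}$. That is,
$$R=\sum_{d\ge2}\sum_{i=0}^dR_{d,i}(h)\frac{z^{d-i}v^i}{(d-i)!\,i!},\qquad R_{d,i}\ll r^{O(1)}4^de^{\mu h}.$$

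Let $\alpha_{d,t,i}$ be the coefficient of $X^i$ in the Lagrange polynomial $\prod_{t'\ne t}(X-t')/(t-t')$ for the nodes $0,\dots,d$. Interpolating $(z+Xv)^d/d!$ at these nodes gives
$$\frac{z^{d-i}v^i}{(d-i)!\,i!}=\sum_{t=0}^d\alpha_{d,t,i}\frac{(z+tv)^d}{d!},\qquad\text{and}\qquad\sum_i|\alpha_{d,t,i}|=\binom{d+1}{t+1}\le2^{d+1}.$$
Define
$$R_t(u,h)=\sum_{d=\max(2,t)}^{r-1}\ \sum_{i=0}^d\alpha_{d,t,i}R_{d,i}(h)\frac{u^d}{d!},$$
so that $R_r=R_{r+1}=0$. Then $R_t\ll r^{O(1)}e^{8u+\mu h}$, which gives (i). Moreover,
$$\Phi(\mathbf u(z,v),h\mathbf 1)=e^{a(v+z/(2r))}\Big(R-\sum_{t<r}R_t(z+tv,h)\Big).$$
The last factor consists of the terms of $R$ with $d\ge r$. Its absolute value is at most $r^{O(1)}\sum_{d\ge r}(8\xi)^d/d!$, which gives (iii).

*Second derivatives.* By (i), $\Phi$ is entire and is bounded by $r^{O(1)}$ on the complex polydisk of radius 2. The construction is affine in $F$. Write $\Phi=\Phi^\circ+\Phi^F$, where $\Phi^\circ$ is the function obtained for $F=0$. Applying the bound to $F/\delta$ gives $|\Phi^F|\le r^{O(1)}\delta$ on the polydisk. By Cauchy's estimates, on the unit cube the second derivatives of $\Phi^F$ are at most $r^{O(1)}\delta$ and the third derivatives of $\Phi^\circ$ are at most $r^{O(1)}$.

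It remains to check that the quadratic part of $\Phi^\circ$ is $Q$. Let $F=0$. Each of $g$ and the $g_t$ has the form $s^2+O(s^3)$, so the quadratic part of $\Phi_0$ is
$$\frac1\nu\sum_th_t^2+\sum_t\omega_tv_t^2-(\bar h+\ell)^2 .$$
Thus $\phi_t=-2w_th+O(h^2)$. Passing to $\Phi_1$ adds $2\sum_tw_tu_th_t$ to the quadratic part, making it $Q$. Since $Q(\mathbf u(z,v),h\mathbf 1)=0$, all terms of $R$, and hence of the $R_t$, have total degree at least 3. This proves (iv). ∎

**Proposition 4.2.** *Let $0\le j\le k$ and let $(a,p,F)$ be a $\delta_j$-target. Then $G_j$ can be given constant labels in $[-1,1]$ with the following property. For a path $L$ from entrance $b$, the excess*
$$X(L)=B(L)-g_{a,p}(s(L))-F(\rho_jb,s(L)),$$
*computed at rate $a$, satisfies $|X(L)|\le\eta_j$ if $L$ is regular, and $X(L)\ge\rho_j^2/r_j^6$ otherwise.*

**Proof:** For $j=0$, give the edge at entrance $b$ the constant label $F(\rho_0b,0)$. Every excess is then zero.

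Let $j\ge1$, write $\rho=\rho_j$, and take the $F_t$ of Proposition 4.1. Put $\tilde F_t(u,h)=F_t(u\rho_j/\rho_{j-1},h)$. Since $F_t(0,h)=0$,
$$\tilde F_t\ll\frac{r^{O(1)}}{r^{3c}M_j}\,e^{u+(\lambda+2a)h}.$$
For large $c$ the leading factor is at most $1/((2r)^c\cdot2M_j)\le\delta_{j-1}$. Also $\lambda+2a\le2-4a'$. Hence $(a',p_t,\tilde F_t)$ is a $\delta_{j-1}$-target.

Give $H_t$ the constant labels supplied by the induction for this target, divided by $\nu$. The edges into $H_0$ get the constant label 0. An edge from exit $b'$ of $H_{t-1}$ to entrance $b$ of $H_t$ gets $\omega_tv^2$, where $v=\rho(b-b')$ for $t\le r$ and $v=\rho(b'-b)/r$ for $t=r+1$.

Consider a path $L$, and let $X_t$ be the excess of $L_t$ for its own target. All the factors $e^{a\theta_t}$ and $e^{a(\theta_t+h_t/\nu)}$ lie in $[1/2,2]$. By the definition of $\Phi$,
$$X(L)=\frac1\nu\sum_te^{a\theta_t}X_t+\Phi(\mathbf u,\mathbf h)+Y,\tag{7}$$
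where $Y$ accounts for replacing the exit number of each $L_{t-1}$ by its entrance number in the label of the next edge. Thus $|Y|\le2U^2$, and $Y=0$ if all the $L_t$ are regular.

All points used below lie in $[-\rho_0,\rho_0]^{2\nu}$. There, by (3) and Proposition 4.1(iv), the second derivatives of $\Psi$ are at most $r^{O(1)}\delta_j$. Also $\Psi$ and its gradient vanish at the points $(\mathbf 0,h\mathbf 1)$, since this holds for both $\Phi$ and $Q$.

*Case 1: some $L_t$ is irregular, or the $h_t$ are not all equal.* Let $\Delta=\max_t|h_t-\bar h|$. We have $Q\ge\Delta^2/\nu-2U\Delta$. Taylor's theorem at $(\mathbf 0,\bar h\mathbf 1)$ gives
$$|\Psi|\le r^{O(1)}\delta_j(\Delta+U)^2\le(\Delta+U)^2/(8\nu).$$
Using $2U\Delta\le\Delta^2/(4\nu)+4\nu U^2$, we obtain
$$\Phi+Y\ge\Delta^2/(2\nu)-6\nu U^2 .$$

If some $L_t$ is irregular, then $X_t\ge\rho_{j-1}^2/(2r)^6$. Otherwise the $h_t$ are multiples of $\rho_{j-1}$, so $\Delta\ge\rho_{j-1}/2$. In either case every $X_t$ is at least $-\eta_{j-1}\ge-U^2$, and (7) gives
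$$X(L)\ge\frac{\rho_{j-1}^2}{2\nu(2r)^6}-(6\nu+2)U^2 .$$
Since $\rho_{j-1}=r^{3c}U/2$, this is at least $U^2\ge\rho^2$ for large $c$.

*Case 2: all the $L_t$ are regular and $\mathbf h=h\mathbf 1$.* By (7), $|X(L)-\Phi(\mathbf u,\mathbf h)|\le2\eta_{j-1}$. Let $v=\ell(\mathbf u)$ and $\mathbf u^*=\mathbf u(u_0,v)$. As $|v|\le U/r$, the coordinates of $\mathbf u^*$ have absolute value at most $2U$. By Proposition 4.1(iii), (4) and (3),
$$|\Phi(\mathbf u^*,\mathbf h)|\le r^{O(1)}U^r\le\rho_{j-1}^{\,r}\le\eta_0 .$$
If $L$ is regular, then $\mathbf u=\mathbf u^*$, and $|X(L)|\le2\eta_{j-1}+\eta_0\le\eta_j$.

Otherwise the steps $v_t$, which are multiples of $\rho/r$, are not all equal. Hence $D=\max_t|v_t-v|\ge\rho/(2r)$. We have
$$Q(\mathbf u,\mathbf h)\ge D^2/(2r),\qquad Q(\mathbf u^*,\mathbf h)=0,\qquad|u_t-u_t^*|\le2rD .$$
On the segment from $(\mathbf u^*,\mathbf h)$ to $(\mathbf u,\mathbf h)$, the first derivatives of $\Psi$ are at most $r^{O(1)}\delta_jU=r^{O(1)-c}\rho$. For large $c$, therefore,
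$$|\Psi(\mathbf u,\mathbf h)-\Psi(\mathbf u^*,\mathbf h)|\le\frac{\rho D}{8r^2}\le\frac{D^2}{4r}.$$
It follows that $X(L)\ge D^2/(4r)-\eta_j\ge\rho^2/(16r^3)-\eta_j$. This is at least $\rho^2/r^6$ by (3), since $r\ge4$. ∎

From now on we take $F=0$, use entrance 0 and exit 0 of $G_k$ as source and sink, and discard the vertices that lie on no path between them. Then every path satisfies
$$|s(L)|\le1,\qquad B(L)\ge g_{a,p}(s(L))-\eta_k,\tag{8}$$
and for every $s\in\mathcal D$ some path satisfies
$$s(L)=s,\qquad B(L)\le g_{a,p}(s)+\eta_k.\tag{9}$$

## 5. Approximating analytic curves

Let $K$ be a planar convex body. We work with its supporting inequalities
$$y\le e^\sigma x+W(\sigma),\qquad W(\sigma)=\max_{(x,y)\in K}(y-e^\sigma x).$$
The other three quadrants of directions are handled by changing the signs of $x$ and $y$. Where $W$ is of class $C^2$, the point of contact has abscissa $x(\sigma)=-e^{-\sigma}W'(\sigma)$. We call $\chi(\sigma)=-x'(\sigma)\ge0$ the *density*.

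**Proposition 5.1.** *Let $0<a\le1/4$. Suppose $W$ is of class $C^2$ on $[\sigma_0-a,\sigma_0+a]$ and $\chi(\sigma_0)>0$. Suppose also that $p(0)=2$, $p\ll2e^s$, and*
$$\Big|\frac{2\chi(\sigma_0+as)}{\chi(\sigma_0)}-p(s)\Big|\le\zeta\qquad(|s|\le1).$$
*Put $E=a^2e^{\sigma_0}\chi(\sigma_0)(\zeta+\eta_k)$. Then some system of size $2^{O(k)}$ has a projection $P_{xy}\supseteq K$ on which $y\le e^\sigma x+W(\sigma)+E$ for all $\sigma\in\sigma_0+a\mathcal D$.*

**Proof:** Let $(x_0,y_0)$ be the point of contact for $\sigma_0$, and put $A=a\chi(\sigma_0)/2$. In the coordinates $\hat x=(x-x_0)/A$ and $\hat y=(y-y_0)/(Ae^{\sigma_0})$, the supporting inequality for $\sigma=\sigma_0+as$ reads $\hat y\le e^{as}\hat x+a\hat g(s)$, where
$$aAe^{\sigma_0}\hat g(s)=W(\sigma)+e^\sigma x_0-y_0 .$$
Here $\hat g(0)=0$ and
$$\hat g'(s)=\frac{e^{as}(x_0-x(\sigma))}A=e^{as}\int_0^s\frac{2\chi(\sigma_0+as')}{\chi(\sigma_0)}\,ds'.$$
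Thus $|\hat g-g_{a,p}|\le\zeta$ on $[-1,1]$.

Use the network $G_k$ for the target $(a,p,0)$. Substitute $\hat x$ for its source and $\hat y-a(\zeta+\eta_k)$ for its sink. Each inequality still has two variables. By (8), every resultant holds on $K$. By (9), for $s\in\mathcal D$ some resultant exceeds the supporting inequality by at most $2a(\zeta+\eta_k)$, which is $E$ in the original coordinates. ∎

The next proposition takes care of corners, flat points, and tangents parallel to an axis.

**Proposition 5.2.** *Let $K$ be piecewise analytic. There are a finite set $Z\subset R$ and a constant $C\ge2$ such that $W$ is analytic outside $Z$, and on each component of $R\setminus Z$ either $\chi=0$ identically or the following holds. Put $d(\sigma)=\min(1,\operatorname{dist}(\sigma,Z))$. For each $\sigma_0$ in the component,*
$$0<\chi(\sigma_0)\le C\big(e^{|\sigma_0|}/d(\sigma_0)\big)^C,$$
*and $\chi$ extends holomorphically to the disk $|\sigma-\sigma_0|\le d(\sigma_0)/C$, where $|\chi|\le C\chi(\sigma_0)$.*

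**Proof:** On a boundary arc $(x(t),y(t))$ that is not contained in a line, the functions $x'$, $y'$ and $x'y''-y'x''$ have finitely many zeros. Cut the arc at these zeros. On each resulting open arc in our quadrant, $\sigma=\ln(y'/x')$ is an analytic coordinate ranging over an open interval, and $\chi$ is positive and analytic there. Let $Z$ consist of the finite ends of these intervals and the values of $\sigma$ belonging to straight arcs. On any component of $R\setminus Z$ outside these intervals, the point of contact is a fixed corner, so $\chi=0$.

On compact subsets of the intervals the assertions are clear. At the end of an arc, $y'/x'$ is meromorphic in $t$. In a suitable analytic local coordinate $w$, we therefore have either $\sigma-\sigma^*=\pm w^i$ or $e^{\pm\sigma}=w^i$, with $i\ge1$. Also $dx/dw$ is a power of $w$ times a function that is holomorphic and nonzero at $w=0$. Hence $\chi$ is such a function multiplied by a fixed real power of $\pm(\sigma-\sigma^*)$ or of $e^\sigma$, respectively. On the disks in question $w$ is holomorphic, and both $|w|$ and the modulus of this power vary by bounded factors. The assertions follow near the ends as well. ∎

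**Proof of Theorem 1.1:** The lower bound was proved in Section 2. For the upper bound let $k=\lceil C'\sqrt{\log(1/\varepsilon)}\rceil$, with $C'$ large in terms of $K$.

Consider the set of $\sigma$ with $|\sigma|\le\ln(1/\varepsilon)$, $d(\sigma)\ge\varepsilon$ and $\chi(\sigma)>0$. Split it into $O(\log(1/\varepsilon))$ intervals of length $O(d)$, on each of which $d$ varies by at most a factor of 2. Subdividing these gives $O(k^4)$ intervals $I$, each of length at most
$$a=a_I=\frac{\min_Id}{C^2k^2}.$$

Let $\sigma_0\in I$. By Cauchy's estimate, the coefficient of $s^i$ in $2\chi(\sigma_0+as)/\chi(\sigma_0)$ has absolute value at most $2k^{-2i}$. For $i\le k^2$ this is at most $2/i!$. The Taylor polynomial $p$ of degree $k^2$ therefore satisfies the hypotheses of Proposition 5.1 with $\zeta=2^{-k^2}$. Since $e^{\sigma_0}\chi(\sigma_0)\le\varepsilon^{-O(1)}$, our choice of $k$ gives $E\le\varepsilon$.

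Apply Proposition 5.1 at every point $\sigma_0\in I$ of the form $\min I+a\tau$ with $\tau\in\mathcal T$. Do this for every $I$ and in all four quadrants, using separate auxiliary variables each time. Add the exact supporting inequalities for the points of $Z$ in each quadrant and for the four axis directions. The combined system has size $2^{O(k)}$. Its projection $P$ contains $K$ and lies in the bounding box of $K$.

Compare the support functions $f_P\ge f_K$. They agree on each component where $\chi=0$, since the two exact inequalities at its ends pass through the corner. By Proposition 3.1(iv), every other direction is within angle $O(\varepsilon)$ of one in which $f_P\le f_K+\varepsilon$. Both functions are Lipschitz, with a constant depending only on the bounding box. Hence $P$ is within $O(\varepsilon)$ of $K$, and it remains to rescale $\varepsilon$. ∎

Note that the polygon constructed contains $K$.

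## 6. Exact descriptions and finite smoothness

**Proof of Theorem 1.2:** Associate with each inequality $\alpha z+\beta z'\le\gamma$, where $\alpha\beta\ne0$, the number $|\alpha/\beta|$. These numbers generate a multiplicative group of rank at most $m$. By Proposition 2.1, this group contains the absolute value of the slope of every edge of $P_{xy}$ that is not parallel to an axis. For our polygon it thus contains $\cot(\pi i/N)$ for all odd $i$ with $0<i<N/4$.

Put $\xi_i=\sin(\pi i/N)/\sin(\pi/N)$. Since $N$ is a power of two, the cyclotomic units $\xi_i$ with $i$ odd and $1<i<N/2$ are multiplicatively independent [14, Lemma 8.1 and Theorem 8.2]. Now $\cot(\pi i/N)=\xi_{N/2-i}/\xi_i$, and each numerator occurs in only one of these $N/8$ quotients. The quotients are therefore independent, and $m\ge N/8$. ∎

**Proof of Theorem 1.3:** We begin with the upper bound. For $K\in\mathcal K_q$ we have $1/2\le f+f''\le3/2$ and
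$$\chi(\sigma)=(f+f'')\big(\tfrac\pi2+\arctan e^\sigma\big)\cdot e^\sigma(1+e^{2\sigma})^{-3/2}.$$
Thus $e^\sigma\chi(\sigma)=O(1)$, and $|\chi^{(i)}(\sigma)|=O(\chi(\sigma_0))$ whenever $i\le q-2$ and $|\sigma-\sigma_0|\le1$.

Take $a=\varepsilon^{1/q}$ and $k=\lceil\sqrt{\log_2(1/\varepsilon)}\rceil$. Let $p$ be the Taylor polynomial of $2\chi(\sigma_0+as)/\chi(\sigma_0)$ of degree $\max(q-3,0)$. For small $\varepsilon$, Proposition 5.1 applies with $\zeta=O(a^{q-2})$, so $E=O(\varepsilon)$. Divide the range $|\sigma|\le\ln(1/\varepsilon)$ into intervals of length at most $a$, and combine the systems as in Section 5. The total size is $\varepsilon^{-1/q}2^{O(k)}$.

For the lower bound, choose $J$ equally spaced directions $\varphi_i$ in $[5\pi/8,7\pi/8]$. Fix a smooth function $\beta$ with values in $[0,1]$, support in $[-1,1]$, and $\beta(0)=1$. For $I\subseteq\{1,\dots,J\}$ put
$$f_I(\varphi)=1-4\varepsilon\sum_{i\in I}\beta\big(8J(\varphi-\varphi_i)\big).$$
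For a suitable $J=\Theta(\varepsilon^{-1/q})$, each $f_I$ is the support function of a body $K_I\in\mathcal K_q$.

Let $z_i=(1-2\varepsilon)(\cos\varphi_i,\sin\varphi_i)$. If $i\in I$, this point is at distance at least $2\varepsilon$ from $K_I$. If $i\notin I$, the disk of radius $2\varepsilon$ about it lies in $K_I$, since all radii of curvature are at least $1/2$. So a projection $P_{xy}$ within $\varepsilon$ of $K_I$ contains $z_i$ exactly when $i\notin I$. As $P_{xy}$ contains the disk of radius $1-5\varepsilon$, any edge violated by $z_i$ has its normal close to $\varphi_i$. By Section 2, the set $I$ can therefore be recovered by comparing the $z_i$ with the single function $E^{\lceil\log_2n\rceil}_{xy}$.

We count the possible outcomes of these comparisons, in the manner of [8]. By Warren's theorem [13], in the form given in [8], any $t$ real polynomials of degree at most $d$ in $v$ variables take $(O(td))^v$ sign patterns, zeros included.

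There are $2^{O(m\log m)}$ possible digraphs in Proposition 2.2, each with at most $4m$ real parameters. Represent each function $E^i_{zz'}$ by a list of walks, one for each piece, breaking ties by a fixed rule. Given the lists at stage $i$, formula (1) offers $m^{O(\log m)}$ candidate walks. Their slopes and constant terms are polynomials of degree $O(m)$ in the parameters. The next lists are determined by comparisons among pairs and triples of these lines, and so by the signs of $m^{O(\log m)}$ polynomials of degree $O(m)$.

Each of the $O(\log m)$ stages thus has $2^{O(m\log^2m)}$ outcomes. The final comparisons with the $z_i$ have $2^{O(m(\log^2m+\log J))}$ outcomes. All $2^J$ sets must occur, so $J=O(m\log^3m+m\log J)$. Hence $m=\Omega(J/\log^3J)$. ∎

## 7. Two consequences

Theorem 1.1 settles the question for semialgebraic sets in every fixed dimension. Let $K_{ij}$ be the projection of $K\subset R^d$ onto coordinates $i$ and $j$. Call $K$ *pairwise determined* if it contains every point $z$ such that $(z_i,z_j)\in K_{ij}$ for all $i<j$.

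**Proposition 7.1.** *Let $K\subset R^d$, $d\ge2$, be a fixed nonempty compact convex semialgebraic set.*

(i) *If $K$ is not pairwise determined, then for small $\varepsilon$ no system approximates it to within $\varepsilon$.*

(ii) *If $K$ is a pairwise determined polytope, then $m(K,\varepsilon)=O(1)$.*

(iii) *Otherwise $m(K,\varepsilon)=2^{\Theta(\sqrt{\log(1/\varepsilon)})}$.*

**Proof:** Planar half-planes are closed under the coordinatewise median of three points. So are all closed planar convex sets, all projections of systems, and all Hausdorff limits of such projections.

We use an argument of Baker and Pixley [1]: a median-closed set meets a box whenever each of its projections onto two coordinates meets the corresponding rectangle. To see this, induct on the number of interval constraints to be met. Take three points that each satisfy all but one of them, a different one each time. Their median satisfies all of them.

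Taking the box to be a single point shows that median-closed sets are pairwise determined, which gives (i). Part (ii) is clear.

In (iii) some $K_{ij}$ is a body that is not a polygon, and Theorem 1.1 gives the lower bound. For the upper bound, describe each $K_{ij}$ from outside to within $\varepsilon$, and combine the systems. The resulting projection contains $K$. Since $K$ is median-closed, it meets the box of half-width $\varepsilon$ about any point of that projection. ∎

At rate zero the labels of a path simply add. This reduces the $O(\log^3n)$ bits of [10] to the least possible order for general graphs.

**Proposition 7.2.** *There are acyclic digraphs with $n$ vertices and edge weights $\alpha_ex+\beta_e$, where $\alpha_e$ and $\beta_e$ are integers of $O(\log^2n)$ bits, in which the length of the shortest path from source to sink has $n^{\Omega(\log n)}$ linear pieces as a function of $x$. This is impossible with $o(\log^2n)$ bits.*

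**Proof:** Take $G_k$ with $a=0$ and $p=2$, so that $g(s)=s^2$. Give an edge with labels $(s,B)$ the weight $B-2sx$, after rounding both labels to multiples of $2^{-5k^2}$. For $x\in[0,1]$ the rounding changes the length of a path by at most $\eta_k$.

By (8), every path has length at least $-x^2-2\eta_k$ on $[0,1]$. By (9), at each $x\in\mathcal D$ the shortest length is at most $-x^2+2\eta_k$. If one path were shortest at two points of $\mathcal D$, then at their midpoint $x$ its length would be at most $-x^2-\rho_k^2/4+2\eta_k$. This contradicts (3). So there are at least $|\mathcal D|=2^{\Omega(k^2)}$ pieces. Now multiply all weights by $2^{5k^2}$, and note that $n=2^{\Theta(k)}$.

Conversely, with $b$ bits the pieces have distinct integer slopes of absolute value at most $n2^b$. ∎

## 8. Directions for further work

We have made no effort to keep the constants small. It would be interesting to know whether, for the disk, $\log m(K,\varepsilon)/\sqrt{\log(1/\varepsilon)}$ has a limit, and what that limit is.

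The proof of Theorem 1.2 depends on the arithmetic of the slopes, which changes when the polygon is rotated or sheared. We do not know whether some nondegenerate affine image of the regular $N$-gon is the exact projection of a system of size $N^{o(1)}$.
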